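\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand\cX{{\mathcal X}}
\newcommand\cY{{\mathcal Y}}
\newcommand\cH{{\mathcal H}}
\newcommand\cK{{\mathcal K}}
\newcommand\cC{{\mathcal C}}
\newcommand\eps{\varepsilon}

\title{\Large\bf Polar codes over $q$-ary loops and other operations:\\ the worst-case scaling exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We study the speed of multilevel polarization when the addition in Ar\i kan's kernel $H_2$ is replaced with a binary operation on $q$ symbols. The speed is measured by the scaling exponent $\mu$: for the worst channel, the average entropic distance from the $N$ virtual channels to the extremal configurations decays roughly as $N^{-1/\mu}$. We prove that $\mu\le q^C$ for every polarizing operation, where $C$ is an absolute constant. For loops (Latin squares with an identity element) of large order $q$ we find the largest possible $\mu$ up to a power of $\log q$. It is $q^2$ if $q$ is composite and $q$ if $q$ is prime. For large $q=2^r$, this order is attained by changing eight entries of the addition table modulo $q$. For quasigroups the upper bounds carry over to the gap between the rate of polar codes and the symmetric capacity, at error probability $2^{-N^\beta}$ for any fixed $\beta<1/2$.
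\end{abstract}

\section{Introduction}
Polar codes, introduced by Ar\i kan \cite{ari09}, are built by iterating the kernel $H_2:(u,v)\mapsto(u+v,v)$. After $n$ steps, $N=2^n$ copies of a binary-input channel are turned into $N$ virtual channels, most of which are nearly perfect or nearly useless. {\c S}a{\c s}o{\u g}lu et al.\ \cite{sas09} proved the same for addition modulo a prime.

On other alphabets there can be more than two limits. Park and Barg \cite{par11} showed that for addition modulo $2^r$ the virtual channels converge to $r+1$ extremal configurations, one for each subgroup. This multilevel polarization was established for all finite Abelian groups by Sahebi and Pradhan \cite{sah11} and for all quasigroups by Nasser and Telatar \cite{nas13}. Nasser \cite{nas14} then characterized the operations $*$ for which the kernel $(u,v)\mapsto(u*v,v)$ polarizes every channel. These are limit theorems, and they leave open how long the code must be.

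The required length is governed by the scaling exponent. It is finite in the binary case by Guruswami and Xia \cite{gur13} and Hassani et al.\ \cite{has13}. Guruswami and Velingker \cite{gur14} proved finiteness for addition modulo a prime $q$, using an entropy gain of order $q^{-O(1)}$ per step; they treat composite alphabets by splitting them into prime factors. B{\l}asiok et al.\ \cite{bla18} extended finiteness to all polarizing matrices over prime fields. All of these kernels are linear. For connected compact Abelian groups, Sriramu et al.\ \cite{sri26} recently obtained a rate of polarization that is a power of $1/\log N$.

In this paper we ask how large the scaling exponent of a polarizing operation on $q$ symbols can be. We show that it is bounded by a fixed power of $q$ (Theorem~\ref{thm:all}). This strengthens the main theorem of \cite{par11}, and its extensions in \cite{sah11,nas13,nas14}, to a finite-length estimate that is uniform in the channel and in the operation. For loops of large order we determine the power (Theorem~\ref{thm:loop}): up to logarithmic factors, the largest exponent is $q^2$ for composite $q$ and $q$ for prime $q$. Slow polarization is caused by partitions of the alphabet that are compatible with all but a few entries of the Latin square. A bounded number of wrong entries is possible for composite $q$, while our examples for prime $q$ have about $q$ of them.

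Several of our tools have earlier sources. The algebraic condition in Lemma~\ref{lem:crit}, and its proof, are a reformulation of Nasser's necessary condition \cite[Prop.~1]{nas14}. Square roots of martingales are used as potentials in \cite{gur13,gur14,bla18}. The triangle inequality for Bhattacharyya parameters is used in \cite{par11}. Proposition~\ref{prop:inv} is an analog of the entropy gain inequality of \cite{gur14} and of the inverse theorem for small entropic doubling in \cite[Prop.~1.3]{gre23}. The overlap argument in Lemma~\ref{lem:part} follows Freiman's argument for sets of doubling below $3/2$, recalled in \cite[Sect.~5]{gre23}.

Section~\ref{sect:main} contains the statements, the proofs of the upper bounds, and the consequences for coding. The slowly polarizing loops are constructed in Sect.~\ref{sect:slow}.

\section{Polarization for $q$-ary operations}\label{sect:main}
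Let $|\cX|=q\ge2$, and let $*$ be an operation on $\cX$ such that $u\mapsto u*v$ is a permutation for every $v$. It is a {\em quasigroup} if every map $L_u:v\mapsto u*v$ is also a permutation. A quasigroup is a {\em loop} if it has a two-sided identity, denoted by $0$.

For a discrete memoryless channel (DMC) $W:\cX\to\cY$, let $I(W)$ be the mutual information in bits under the uniform input, and put
\begin{align*}
W^+(y_1,y_2,u|v)&=\frac1qW(y_1|u*v)W(y_2|v),\\
W^-(y_1,y_2|u)&=\frac1q\sum_{v}W(y_1|u*v)W(y_2|v).
\end{align*}
The underlying random variables are independent uniform $U_1,U_2$, the inputs $X_1=U_1*U_2$ and $X_2=U_2$, and the outputs $Y_1,Y_2$. The inputs are again independent and uniform, so
$$
\Delta(W):=I(W^+)-I(W)=I(W)-I(W^-)=I(X_2;U_1|Y_1,Y_2)\ge0 .
$$
For a word $w$ in the signs $\pm$, the channel $W^w$ is obtained by applying the signs from left to right. Let $W_n$ be the result of $n$ independent uniform signs, and let $N=2^n$. Then $I_n=I(W_n)$ is a bounded martingale. We call $*$ {\em polarizing} if, for every $W$, the limit of $I_n$ is almost surely the logarithm of an integer. Every operation that is polarizing in the sense of \cite[Def.~5]{nas14} has this property. In particular, all quasigroups have it \cite{nas13}.

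\subsection{Notation}
We write $\ell=\log q$ and $H(V)=\ell-I(V)$. The letters $c,C$ stand for positive absolute constants that may change from line to line. Let $h$ be the binary entropy and let $\varphi(t)=t\ell+h(t)$ for $t\le1/2$. If $X,X'$ take values in a set of size at most $q$, and the laws of $(X,Y)$ and $(X',Y')$ are within total variation distance $t\le 1/2$, then
\begin{equation}\label{eq:cont}
|H(X|Y)-H(X'|Y')|\le\varphi(t).
\end{equation}
The short proof of this standard fact is recalled in the Appendix.

For a channel $V$ and inputs $x,x'$ let
$$
Z_V(x,x')=\sum_y\sqrt{V(y|x)V(y|x')},\qquad D_V=1-Z_V .
$$
The quantity $2D_V$ is the squared Euclidean distance between the vectors $\sqrt{V(\cdot|x)}$ and $\sqrt{V(\cdot|x')}$. Thus $\sqrt{D_V}$ obeys the triangle inequality, and the two output laws are within total variation distance $\sqrt{2D_V}$. Let $A_V(x,x')$ be the conditional entropy of a uniform bit that is sent over $V$ using the symbols $x,x'$, so that $A_V(x,x)=1$. From $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$ we get
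\begin{equation}\label{eq:AZ}
Z_V^2\le A_V\le Z_V,\qquad D_V\le1-A_V\le2D_V .
\end{equation}
Let $V'(u,y|v)=\frac1qV(y|u*v)$. The channel $V^+$ sends its input over both $V$ and $V'$, so, as in \cite{sas09,nas13},
\begin{equation}\label{eq:plus}
Z_{V^+}=Z_VZ_{V'},\qquad Z_{V'}(x,x')=\frac1q\sum_uZ_V(u*x,u*x').
\end{equation}
In particular $\max(D_V,D_{V'})\le D_{V^+}\le D_V+D_{V'}$.

A partition of $\cX$ is identified with its equivalence relation $\cH\subset\cX^2$, and $\pi_\cH x$ is the block of $x$. Maps of $\cX$ act on pairs coordinatewise. Let $R_v$ be the inverse of $u\mapsto u*v$. Fix $v_0$ (for a loop, $v_0=0$) and put $\sigma=R_{v_0}$. For $j\ge0$ and $u,v\in\cX$ define
$$
g_{j,v}=\sigma^{-j-1}R_v\sigma^j,\qquad \lambda_{j,u}=\sigma^{-j}L_u\sigma^j .
$$
Let $\Gamma$ be the group generated by the $g_{j,v}$. It is normalized by $\sigma$, and $R_v\in\sigma\Gamma$ for every $v$. A partition $\cH$ is {\em stable} if it is $\Gamma$-invariant and $\lambda_{j,u}(\cH)\subset\cH$ for all $j,u$. In this case $R_v\cH=\sigma\cH$ for every $v$, and $\sigma\cH$ is stable as well. The notion does not depend on $v_0$.

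The two trivial partitions are always stable. In a quasigroup the maps $L_u$ permute the blocks of a stable partition transitively, so the blocks have equal size. In a loop $\sigma$ is the identity, and the stable partitions are the congruences.

The {\em extremal configurations} are the deterministic channels $x\mapsto\pi_\cH x$ with $\cH$ stable. For a channel $V$ with uniform input $X$ and output $Y$ put
$$
a_\cH(V)=H(\pi_\cH X|Y),\qquad b_\cH(V)=I(X;Y|\pi_\cH X),\qquad d_\cH=a_\cH+b_\cH .
$$
Then
\begin{equation}\label{eq:I}
I(V)=H(\pi_\cH X)-a_\cH(V)+b_\cH(V).
\end{equation}
The distance from $V$ to the extremal configurations is $d(V)=\min_{\cH\text{ stable}}d_\cH(V)\le\ell$. For addition modulo $2$ it equals $\min(I(V),1-I(V))$. The {\em scaling exponent} of the operation is
$$
\mu(*)=\inf\Big\{\mu>0:\ \sup_WE\,d(W_n)=O(N^{-1/\mu})\text{ as }n\to\infty\Big\}.
$$

\subsection{Speed of polarization}
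Our main results are the following two theorems.

\begin{theorem}\label{thm:all}{\sl
There is an absolute constant $C$ such that for every polarizing operation on $q$ symbols, every DMC $W$ and every $n$,
$$
E\,d(W_n)\le2\ell\,N^{-1/q^C}.
$$
In particular $\mu(*)\le q^C$.}
\end{theorem}

\begin{theorem}\label{thm:loop}{\sl
Let $q$ be sufficiently large. Put $Q=q^2$ if $q$ is composite and $Q=q$ if $q$ is prime.

(a) Every loop of order $q$ satisfies $\mu(*)\le Q\ell^{30}$. For prime $q$ this holds for every quasigroup of order $q$.

(b) There are a loop of order $q$ and a deterministic channel $W$ such that, with $\mu_0=cQ/\ell^3$,
$$
E\,d(W_n)\ge2^{-6}N^{-1/\mu_0}\quad\text{for all }n .
$$
In particular $\mu(*)\ge cQ/\ell^3$. If $q=2^r$, the loop can be chosen to differ from addition modulo $q$ in eight entries.}
\end{theorem}

The next lemma, proved in the Appendix, translates between $d_\cH$ and the parameters of pairs of symbols. A maximum over the empty set is $0$.

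\begin{lemma}\label{lem:dA}
For any channel $V$ and any partition $\cH$,
\begin{gather*}
\frac2q\max_{e\notin\cH}A_V(e)\le a_\cH(V)\le q^2\max_{e\notin\cH}A_V(e),\\
\frac2q\max_{e\in\cH}(1-A_V(e))\le b_\cH(V)\le6q\max_{e\in\cH}(1-A_V(e)).
\end{gather*}
\end{lemma}

{\em Remark:} For addition modulo $2^r$ the stable partitions are the $r+1$ partitions into cosets. The parameter $Z_i$ of \cite{par11} is the average of $Z_V(x,x+v)$ over all $x$ and all $v$ of order $2^i$. By Lemma~\ref{lem:dA} and \eqref{eq:AZ}, if $d(V)<2\eps^2/q$ with $\eps<1$, then $(Z_1,\dots,Z_r)$ is within $\eps$ of a vector $1^k0^{r-k}$ in every coordinate. Theorem~\ref{thm:all} bounds the proportion of the remaining virtual channels by $q\ell\eps^{-2}N^{-1/q^C}$. This is summable in $n$, and $I_n$ converges, so we recover \cite[Thm.~1]{par11}.

\begin{lemma}\label{lem:super}
If $\cH$ is stable, then $a_{\sigma\cH}(V^-)+a_\cH(V^+)\le2a_\cH(V)$, and the same holds for $b$. In particular, $d(W_n)$ is a supermartingale.
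\end{lemma}
\begin{pf}
If $(v,v')\in\cH$ and $(u*v,u'*v')\in\cH$, then $(u*v,u'*v)\in\cH$, and so $(u,u')\in\sigma\cH$. Thus the blocks of $X_1,X_2$ determine $\pi_{\sigma\cH}U_1$, and
$$
a_{\sigma\cH}(V^-)+a_\cH(V^+)\le H(\pi_{\sigma\cH}U_1,\pi_\cH U_2|Y_1,Y_2)\le H(\pi_\cH X_1,\pi_\cH X_2|Y_1,Y_2)=2a_\cH(V).
$$
The claim for $b$ follows from \eqref{eq:I}, since $\cH$ and $\sigma\cH$ have the same block sizes.
\end{pf}

To {\em follow} a stable partition along the process means to keep it at a plus step and to apply $\sigma$ at a minus step. By Lemma~\ref{lem:super}, the resulting sequences $a_n,b_n$ are nonnegative supermartingales.

\subsection{Transmission with polar codes}\label{sect:code}
Let $*$ be a quasigroup. We use codes of the type introduced in \cite{nas13}. For each virtual channel $W_N^{(i)}$, $1\le i\le N$, choose a stable partition $\cH_i$, say with $m_i$ blocks, and number the elements within each block. The block of the symbol $u_i$ carries data, and its number within the block is frozen. The rate is $R=\frac1N\sum_i\log m_i$.

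The successive cancellation decoder maximizes $W_N^{(i)}(y_1^N,\hat u_1^{i-1}|x)$ over the symbols $x$ that have the frozen number. Put $\alpha_\cH(V)=\max_{e\notin\cH}Z_V(e)$. Averaged over uniform data and frozen numbers, the block error probability obeys the union bound
\begin{equation}\label{eq:union}
P_e\le q\sum_i\alpha_{\cH_i}(W_N^{(i)}).
\end{equation}
Hence the bound also holds for some fixed choice of the frozen numbers. We choose the partitions in Sect.~\ref{sect:error}.

\subsection{Proof of Theorem \ref{thm:all}}
We show that on every path with enough minus signs the capacity makes steps whose total size is at least $q^{-C}d(W)$. A concave potential then turns these steps into a contraction.

\subsubsection{An inverse inequality}

\begin{lemma}\label{lem:crit}
Let $*$ be polarizing, and let $\cK\subset\cC$ be $\Gamma$-invariant partitions such that $\lambda_{j,u}(\cC)\subset\cK$ for all $j,u$. Then $\cK=\cC$.
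\end{lemma}
\begin{pf}
Say that $V$ has type $(\cK,\cC)$ if every posterior distribution of its input is constant on the blocks of $\cK$ and supported on one block of $\cC$. Let $P_1,P_2$ be the posteriors of $X_1,X_2$ for such a channel. Given the outputs and $X_2=v$, the probability of $U_1=u$ is $P_1(u*v)$. Since $L_u(\cC)\subset\cK$, it is the same for all $v$ in the support of $P_2$. Hence $\Delta(V)=0$, the channel $V^+$ has type $(\cK,\cC)$, and $V^-$ has type $(\sigma\cK,\sigma\cC)$. The last pair satisfies the same assumptions, so the capacity never changes.

Now let $W$ reveal $\pi_\cK X$ with probability $t$ and $\pi_\cC X$ otherwise, indicating which. It has type $(\cK,\cC)$. If $\cK\ne\cC$, we can choose $t$ so that $I(W)$ is not the logarithm of an integer.
\end{pf}

A permutation $g$ acts on functions on $\cX^2$ by $(g\psi)(e)=\psi(g^{-1}e)$. Let $T=\frac1q\sum_vR_v$, that is, $(T\psi)(u,u')=\frac1q\sum_v\psi(u*v,u'*v)$. The matrix $A_V$ evolves linearly up to an error of order $\Delta(V)$.

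\begin{lemma}\label{lem:lin}
(a) $\|A_{V^+}-A_V\|_\infty\le\frac q2\Delta(V)$ and $\|A_{V^-}-TA_V\|_\infty\le\frac q2\Delta(V)$.

(b) If $f=L_ue$ and $A_V(f)\le13A_V(e)$, then $A_V(e)(1-A_V(f))\le Cq^2\Delta(V)$.
\end{lemma}
\begin{pf}
(a) Let $F(s,t)=(s+t)h(s/(s+t))$, and let $P$ be the random posterior of the input. Then
\begin{equation}\label{eq:F}
A_V(x,x')=\frac q2\,E\,F(P(x),P(x')).
\end{equation}
For $x\ne x'$, both $F(P(x),P(x'))$ and $H(P)-F(P(x),P(x'))$ are concave in $P$; the second is the entropy of $P$ with $x$ and $x'$ merged. By Jensen's inequality, if $V_1$ is obtained by processing the output of $V_2$, then
$$
0\le A_{V_1}-A_{V_2}\le\frac q2\big(I(V_2)-I(V_1)\big).
$$
Apply this first to $V_1=V$, $V_2=V^+$. Then apply it to $V_1=V^-$ and the channel $V_2:U_1\mapsto(Y_1,Y_2,X_2)$, for which $I(V_2)=I(V)$ and $A_{V_2}=TA_V$.

(b) Send a uniform bit $B$ over two independent channels with outputs $Y_1,Y_2$, and let $A_i=H(B|Y_i)$. We show in the Appendix that
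\begin{equation}\label{eq:bin}
I(B;Y_1|Y_2)\ge cA_2(1-A_1)\quad\text{if }A_1\le13A_2 .
\end{equation}
The difference $A_V(e)-A_{V^+}(e)$ is the average over $u$ of $I(B;Y_1|Y_2)$, where the two channels are $V$ used with the pairs $L_ue$ and $e$, respectively. By (a), each term is at most $q^2\Delta(V)/2$.
\end{pf}

Let $\bar\psi$ be the average of $g\psi$ over $g\in\Gamma$.

\begin{lemma}\label{lem:mix}
There is an integer $j_0\le q^C$ such that for all $j\ge j_0$, all $\psi\ge0$ and all $e\in\cX^2$,
$$
\tfrac12\bar\psi(e)\le(T^j\psi)(\sigma^je)\le\tfrac32\bar\psi(e).
$$
\end{lemma}
\begin{pf}
The projection $\psi\mapsto\bar\psi$ commutes with every $R_v$, and $T\bar\psi=\sigma\bar\psi$. Suppose that $\bar\psi=0$ and $\|\psi\|=1$ in the Euclidean norm. Put $\psi_j=T^j\psi$ and $\rho^2=1-\|\psi_{q^2}\|^2$. Since
$$
\|\psi_j\|^2-\|\psi_{j+1}\|^2=\frac1q\sum_v\|R_v\psi_j-\psi_{j+1}\|^2,
$$
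we have $\|R_v\psi_j-\psi_{j+1}\|\le\sqrt q\rho$ for all $v$ and $j<q^2$. By induction $\|\sigma^j\psi-\psi_j\|\le j\sqrt q\rho$ for $j\le q^2$. Therefore
$$
\|g_{j,v}\psi-\psi\|=\|R_v\sigma^j\psi-\sigma^{j+1}\psi\|\le2q^{5/2}\rho,\qquad j<q^2 .
$$

Let $\Gamma_k$ be generated by the $g_{j,v}$ with $j<k$. Then $\Gamma_{k+1}$ is generated by $\Gamma_1$ and $\sigma^{-1}\Gamma_k\sigma$, so its orbits on $\cX^2$ are determined by those of $\Gamma_k$. Once two consecutive groups have the same orbits, so do all the later ones. It follows that $\Gamma_{q^2}$ has the same orbits as $\Gamma$.

Two points of an orbit are thus joined by fewer than $q^2$ of the generators with $j<q^2$, and $\psi$ has mean zero on each orbit. Hence $\|\psi\|_\infty\le2q^{9/2}\rho$, and $1=\|\psi\|\le2q^{11/2}\rho$. So $T^{q^2}$ has norm at most $(1-\frac14q^{-11})^{1/2}$ on the space $\{\bar\psi=0\}$, and $T^j$ has norm at most $1/(2q^2)$ on it for $j\ge j_0$, where $j_0\le q^C$.

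It suffices to prove the lemma for the indicator $\psi$ of a point $e'$. A product of $j$ maps $R_v$ lies in $\sigma^j\Gamma$, so all three terms vanish if $e\notin\Gamma e'$. Otherwise $\bar\psi(e)\ge q^{-2}$, and $(T^j\psi)(\sigma^je)$ is within $1/(2q^2)$ of $\bar\psi(e)$.
\end{pf}

\begin{proposition}\label{prop:inv}{\sl
Let $*$ be polarizing and let $L=j_0+q^4$. On every path $W_0=W,W_1,\dots,W_n$ with at least $L$ minus steps,
$$
d(W)\le q^C\sum_{i<n}\Delta(W_i).
$$}
\end{proposition}
\begin{pf}
Denote the sum by $\eps$ and put $A=A_W$. We first show that for $f=\lambda_{j,u}e$,
\begin{equation}\label{eq:key}
\bar A(e)(1-\bar A(f))\le C_1q^2\eps\quad\text{whenever }\bar A(f)\le2\bar A(e),
\end{equation}
where $C_1\ge2$ is absolute. We may assume that $\bar A(e)\ge2q\eps$. The relation between $e$ and $f$ reads $\sigma^jf=L_u\sigma^je$. The sequence $(\sigma^je,\sigma^jf)$ is periodic in $j$ with period at most $q^4$, so we may take $j_0\le j<L$.

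Let $V$ be the channel just after the $j$th minus step. Then $\Delta(V)\le\eps$, and $\|A_V-T^jA\|_\infty\le q\eps/2$ by Lemma~\ref{lem:lin}(a). Lemma~\ref{lem:mix}, applied to $A$ and to $1-A$, gives
$$
A_V(\sigma^je)\ge\tfrac14\bar A(e),\qquad A_V(\sigma^jf)\le\tfrac{13}4\bar A(e),\qquad 1-A_V(\sigma^jf)\ge\tfrac12(1-\bar A(f))-\tfrac12q\eps .
$$
Now \eqref{eq:key} follows from Lemma~\ref{lem:lin}(b).

Put $\eps'=4C_1q^4\eps$. We may assume that $\eps'\le1/2$, since $d(W)\le\ell$. By \eqref{eq:AZ} and the triangle inequality, the function $J=1-A$ satisfies $J(x_0,x_t)\le2t\sum_{i<t}J(x_i,x_{i+1})$. By averaging, so does $\bar J=1-\bar A$.

Let $\cC$ be the equivalence relation generated by the pairs $e$ with $\bar A(e)\ge1/2$. Let $\cK$ be the one generated by the pairs $g\lambda_{j,u}e$, with $e$ as before and $g\in\Gamma$. Both are $\Gamma$-invariant, and $\lambda_{j,u}(\cC)\subset\cK$. By \eqref{eq:key}, $\bar J\le2C_1q^2\eps$ on the generators of $\cK$. Hence $\bar J\le\eps'\le1/2$ on all of $\cK$, which gives $\cK\subset\cC$. By Lemma~\ref{lem:crit}, $\cK=\cC$. Call this partition $\cH$. It is stable, $\bar J\le\eps'$ on $\cH$, and $\bar A<1/2$ outside $\cH$.

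If $\cH\ne\cX^2$, let $\cC'$ be generated by $\cH$ and by the pairs at which $\bar A$ attains its maximum outside $\cH$. This partition is $\Gamma$-invariant and strictly contains $\cH$. By Lemma~\ref{lem:crit}, some $\lambda_{j,u}$ sends a generator $e$ of $\cC'$ to a pair $f\notin\cH$. Since $\cH$ is stable, $e$ is one of the maximizing pairs. Thus $\bar A(f)\le\bar A(e)<1/2$, and \eqref{eq:key} gives $\bar A(e)\le\eps'$.

The orbits of $\Gamma$ on pairs have at most $q^2$ elements. Therefore $A\le q^2\eps'$ outside $\cH$ and $1-A\le q^2\eps'$ on $\cH$. Lemma~\ref{lem:dA} completes the proof.
\end{pf}

\subsubsection{Contraction of the potential}
Let
$$
\Phi(V)=\min_{\cH\text{ stable}}\big(\sqrt{a_\cH(V)}+\sqrt{b_\cH(V)}\big).
$$
Then $d\le\Phi^2\le2d$ and $\Phi\le\sqrt\ell$, and $\Phi(W_n)$ is a supermartingale. Suppose that $\Phi(W)>0$. Follow a partition that attains $\Phi(W)$, and put $d_i=a_i+b_i$. Note that $d_0\le2d(W)$.

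By \eqref{eq:I}, either the two possible values of $a_{i+1}$ or the two possible values of $b_{i+1}$ differ by at least $\Delta(W_i)$. For $0\le t\le m$ we have
$$
\tfrac12\big(\sqrt{m+t}+\sqrt{m-t}\big)\le\sqrt m-\frac{t^2}{8m^{3/2}},
$$
and the right side increases with $m$. Together with Lemma~\ref{lem:super}, this shows that the conditional expected decrease of $\sqrt{a_i}+\sqrt{b_i}$ in one step is at least $\Delta(W_i)^2/(32d_i^{3/2})$. (If $d_i=0$, then $\Delta(W_i)=0$, and we read this as $0$.)

With probability at least $1/2$ the first $2L$ signs include $L$ minuses. By the maximal inequality, $\sup_id_i\le4d_0$ with probability at least $3/4$. When both events occur, Proposition~\ref{prop:inv} and the Cauchy--Schwarz inequality give
$$
\sum_{i<2L}\frac{\Delta(W_i)^2}{32d_i^{3/2}}\ge\frac{(q^{-C}d_0/2)^2}{2L\cdot32(4d_0)^{3/2}} .
$$
Since $L\le q^C$ and $\Phi(W)\le\sqrt{2d_0}$, we obtain $E\,\Phi(W_{2L})\le(1-q^{-C})\Phi(W)$ for every $W$. Iterating,
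$$
E\,d(W_n)\le\sqrt\ell\,E\,\Phi(W_n)\le\ell(1-q^{-C})^{\lfloor n/2L\rfloor},
$$
which proves Theorem~\ref{thm:all}.\hfill$\blacksquare$

\subsection{Proof of Part (a) of Theorem \ref{thm:loop}}
In this subsection $*$ is a quasigroup, and it is a loop if $q$ is composite. We assume that $q$ is large, and $o(\cdot)$ refers to $q\to\infty$. Put
$$
\delta=\eta=\ell^{-2},\qquad\kappa=\ell^{-3},\qquad\omega=\ell^{-12}/Q,
$$
$$
k=\lceil\log(1/\omega)\rceil+3,\qquad j=\lceil5\log\ell\rceil+1,\qquad m=j+k+2 .
$$
Thus $2^m=O(Q\ell^{17})$. We will show that either some word of length at most $m$ changes the capacity noticeably, or $j$ plus steps bring the channel close to an extremal configuration.

\subsubsection{Channels close to an extremal configuration}
Let $P^\cH$ be obtained by averaging the posterior $P$ over each block of $\cH$, and put $\theta_\cH(V)=E\|P-P^\cH\|_1$. We have $b_\cH=E\,\mathrm{KL}(P\|P^\cH)=E(H(P^\cH)-H(P))$. Pinsker's inequality and \eqref{eq:cont} give
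\begin{equation}\label{eq:theta}
\theta_\cH\le\sqrt{2b_\cH},\qquad b_\cH\le\varphi(\theta_\cH)\ \text{ if }\theta_\cH\le1/2 .
\end{equation}

\begin{lemma}\label{lem:local}
In any quasigroup of large order, if $\cH$ is stable and $d_\cH(V)\le\delta$, then $d_{\sigma^2\cH}(V^{++--})\le d_\cH(V)/8$.
\end{lemma}
\begin{pf}
Write $d=d_\cH(V)$. The most likely block for the input of $V$ is wrong with probability at most $a_\cH(V)\le d$. In $V^{++}$ an input $x$ is sent as the four symbols $u'*(u*x)$, $u*x$, $u''*x$, $x$, and the receiver knows $u,u',u''$. These four symbols are independent and uniform, and the block of any one of them determines the block of $x$. A majority vote can fail only if two of the four estimates are wrong. By Fano's inequality $a_\cH(V^{++})\le\varphi(6d^2)$. Also $b_\cH(V^{++})\le4d$ by Lemma~\ref{lem:super}, so $\theta_\cH(V^{++})\le\sqrt{8d}$.

In a minus step the new posterior is $(P_1\circ P_2)(u)=\sum_vP_1(u*v)P_2(v)$. Each $L_u$ maps blocks of $\cH$ onto blocks of $\cH$, and $u\mapsto u*v$ maps blocks of $\sigma\cH$ onto blocks of $\cH$. Therefore
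$$
P_1\circ P_2^\cH=P_1^\cH\circ P_2^\cH=P_1^\cH\circ P_2=(P_1\circ P_2)^{\sigma\cH},
$$
and so
$$
P_1\circ P_2-(P_1\circ P_2)^{\sigma\cH}=(P_1-P_1^\cH)\circ(P_2-P_2^\cH).
$$
Since $P_1,P_2$ are independent, a minus step replaces $\theta$ with at most $\theta^2$. It at most doubles $a$. Hence
$$
d_{\sigma^2\cH}(V^{++--})\le4\varphi(6d^2)+\varphi(64d^2)=O\big(d^2(\ell+\log(1/d))\big)\le d/8 .
$$
\end{pf}

\subsubsection{Finding the partition}
A $D$-ball of radius $t$ is a set of the form $\{x':D(x,x')\le t\}$.

\begin{lemma}\label{lem:ball}
(a) Every $D_{V'}$-ball $S$ of radius $\kappa$ satisfies $\log|S|\le H(V)+\varphi(\sqrt{2\kappa})$.

(b) If $\gamma>0$ and $\Delta(V)\le\gamma/2$, then some $D_{V'}$-ball $S$ of radius $\gamma$ satisfies $\log|S|\ge H(V)-\varphi(\Delta(V)/\gamma)$.
\end{lemma}
\begin{pf}
(a) Send a uniform element $X$ of $S$ over $V'$, and let $(U,Y)$ be the output. Each of the output laws is within total variation distance $\sqrt{2\kappa}$ of the output law of the center. By \eqref{eq:cont}, $H(X|U,Y)\ge\log|S|-\varphi(\sqrt{2\kappa})$. On the other hand, $U*X$ is uniform on $\cX$, so $H(X|U,Y)=H(U*X|U,Y)\le H(V)$.

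(b) Let $Y$ be the output of $V$, and let $X,X'$ be conditionally independent samples from the posterior $P$. Let $V'_x$ be the output law of $V'$ on input $x$, and let $V'_P=\sum_xP(x)V'_x$. The divergence dominates the squared distance between square roots, and the mean minimizes the mean squared distance. Therefore
$$
\Delta(V)=E\,\mathrm{KL}(V'_X\|V'_P)\ge E\Big\|\sqrt{V'_X}-\sqrt{V'_P}\Big\|^2\ge\tfrac12E\Big\|\sqrt{V'_X}-\sqrt{V'_{X'}}\Big\|^2=E\,D_{V'}(X,X').
$$
So $X'$ lies outside the ball of radius $\gamma$ about $X$ with probability at most $\Delta(V)/\gamma$. If $S$ is the largest ball of this radius, then
$$
H(V)=H(X'|X,Y)\le H(X'|X)\le\log|S|+\varphi(\Delta(V)/\gamma).
$$
\end{pf}

Let $V_i$ be the result of applying $i$ plus steps to $V$, and write $D_i=D_{V_i}$. By \eqref{eq:plus}, $D_i$ is nondecreasing in $i$, and
\begin{equation}\label{eq:Di}
D_{i+1}(x,x')\ge\frac1q\sum_uD_i(u*x,u*x').
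\end{equation}

\begin{lemma}\label{lem:part}
Suppose that $I(V_{k+1})-I(V)\le\eta$, and let $s=2^{H(V)}$. Then there is a partition $\cH$ such that\\
(i) every block has between $0.9s$ and $1.1s$ elements;\\
(ii) $D_1\le4q\omega$ on $\cH$ and $D_1>\kappa/4$ outside $\cH$;\\
(iii) every $L_u$ preserves $\cH$, and $\cH$ is trivial if $q$ is prime.
\end{lemma}
\begin{pf}
(a) We first find a large ball of very small radius. Let $\gamma=10^{-3}$. Since $\Delta(V_k)\le\eta$ and $H(V_k)\ge H(V)-\eta$, Lemma~\ref{lem:ball}(b) gives a set $S$ of size $p\ge(1-o(1))s$ such that $Z_{V_k'}\ge1-4\gamma$ on $S\times S$. For $t\ge1$ define
$$
G_i(t)=\max_{B\subset\cX,\,|B|=p}\ \frac1{p^2}\sum_{x,x'\in B}Z_{V_i}(x,x')^t .
$$
All the sets $u*S$ have size $p$, so $G_k(1)\ge1-4\gamma$ by \eqref{eq:plus}. For the same reason, and by convexity, the mean of $Z_{V_i'}^{2t}$ over any $B\times B$ with $|B|=p$ is at most $G_i(2t)$. Applying the Cauchy--Schwarz inequality to $Z_{V_{i+1}}^t=Z_{V_i}^tZ_{V_i'}^t$, we get
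$$
G_{i+1}(t)\le G_i(2t).
$$
Hence $G_3(2^{k-3})\ge1-4\gamma$. By averaging, there are a point $x_0$ and a set $S_0$ of size at least $(1-8\gamma)p\ge0.9s$ such that $Z_{V_3}(x_0,x')^{2^{k-3}}\ge1/2$ for all $x'\in S_0$. For these points $D_3(x_0,x')\le2^{3-k}\le\omega$.

(b) Write each $x\in\cX$ uniquely as $u*x_0$, and put $S_x=u*S_0$. By \eqref{eq:Di},
\begin{equation}\label{eq:Sx}
D_2(x,y)\le q\omega\ \text{ for }y\in S_x,\qquad\sum_x\sum_{y\in S_x}D_2(x,y)\le q|S_0|\omega .
\end{equation}
Since $D_1\ge D_{V'}$, Lemma~\ref{lem:ball}(a) shows that every $D_1$-ball of radius $\kappa$ has at most $1.1s$ elements.

Let $\cH=\{e:D_1(e)\le\kappa/4\}$. If $(x,x')\in\cH$, then both $S_x$ and $S_{x'}$ lie in the $D_1$-ball of radius $\kappa$ about $x$, because $q\omega=o(\kappa)$. Hence
\begin{equation}\label{eq:overlap}
|S_x\cap S_{x'}|\ge0.7s .
\end{equation}
The triangle inequality gives $D_1(x,x')\le D_2(x,x')\le4q\omega$. As $16q\omega\le\kappa/4$, the relation $\cH$ is transitive. The block of $x$ contains $S_x$ and lies in the ball of radius $\kappa$ about $x$. This proves (i) and (ii).

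(c) For $(x,x')\in\cH$, average the inequality $D_2(x,x')\le2D_2(x,y)+2D_2(x',y)$ over $y\in S_x\cap S_{x'}$. Summing over the pairs and using \eqref{eq:Sx}, \eqref{eq:overlap} and (i), we obtain
$$
\sum_{e\in\cH}D_2(e)\le\frac{4\cdot1.1s}{0.7s}\,q|S_0|\omega\le8qs\omega .
$$
Suppose that $L_u$ does not preserve $\cH$. Since $L_u$ is a bijection, it then splits some block $B$. So it sends at least $2(|B|-1)\ge|B|\ge0.9s$ ordered pairs of $\cH$ outside $\cH$, where $D_1>\kappa/4$. By \eqref{eq:Di}, the number of such $u$ is at most
$$
\frac{8q^2s\omega}{0.9s\kappa/4}\le\frac{36q^2}{Q\ell^9}.
$$
For composite $q$ this is less than $1$, which proves (iii). For prime $q$ it is less than $q/2$. Then, for each $x$, more than half of the elements of $\cX$ have the form $u*x$ with $L_u$ preserving $\cH$, and all of them lie in blocks of the same size as the block of $x$. It follows that all blocks have the same size. This size divides $q$, so $\cH$ is trivial and (iii) holds again.
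\end{pf}

Call $V$ {\em quiet} if $|I(V^w)-I(V)|\le\eta/2$ for all words $w$ of length at most $m$.

\begin{lemma}\label{lem:quiet}
If $V$ is quiet, then $d(V_j)\le\delta/4$.
\end{lemma}
\begin{pf}
Let $\cH$ be given by Lemma~\ref{lem:part}. The maps $L_u$ preserve $\cH$ and its complement. Hence \eqref{eq:plus} gives
\begin{equation}\label{eq:Vj}
Z_{V_j}\le(1-\kappa/4)^{2^{j-1}}\le q^{-3}\ \text{ outside }\cH,\qquad D_j\le2^{j-1}\cdot4q\omega\le8\ell^{-7}\ \text{ on }\cH .
\end{equation}
By Lemma~\ref{lem:dA}, $a_\cH(V_j)\le1/q$. The quantity $\theta_\cH(V_j)$ is at most the largest $\|\cdot\|_1$-distance between the output laws of two symbols of one block, so it is $O(\ell^{-7/2})$. By \eqref{eq:theta}, $d_\cH(V_j)=O(\ell^{-5/2})\le\delta/4$. It remains to show that $\cH$ is stable. For prime $q$ this is clear, so let $q$ be composite.

Since $V$ is quiet, Lemma~\ref{lem:part} applies to the channel $V_j^-$. It gives a partition $\cH'$ with blocks of size at least $(0.9-o(1))s$ such that $D_{V_j^-}\le4q\omega=o(1/q)$ on $\cH'$. We claim that $(u,u')\in\cH'$ implies $(u*v,u'*v)\in\cH$ for every $v$.

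Suppose that this fails for some $u,u',v$. By \eqref{eq:Vj}, for every input of $V_j$, maximum likelihood decoding returns a symbol of the wrong block with probability at most $q^{-2}$. Decode the two outputs of $V_j^-$ separately, and consider the event that the resulting blocks are those of $u*v$ and $v$. On input $u$ its probability is at least $1/(2q)$. On input $u'$ it requires a decoding error, because $u'*v'$ lies in the block of $u'*v$ whenever $v'$ lies in the block of $v$. Its probability is then at most $2q^{-2}$. Therefore
$$
2D_{V_j^-}(u,u')\ge\big((2q)^{-1/2}-\sqrt2/q\big)^2\ge1/(4q),
$$
a contradiction.

Thus the bijection $u\mapsto u*v$ maps each block of $\cH'$ into a block of $\cH$. A block of $\cH$ is too small to contain two of the images, so this bijection maps $\cH'$ onto $\cH$. Taking $v=0$ gives $\cH'=\cH$. So $\cH$ is preserved by all the maps $R_v$ and $L_u$, and it is stable.
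\end{pf}

\subsubsection{Completing the proof}
If $W_n$ is not quiet, the conditional variance of $I_{n+m}$ at time $n$ is at least $2^{-m}\eta^2/4$. The increments of the martingale $I_n$ are orthogonal, and their total variance is at most $\ell^2$. Put $M=\lceil8\ell^22^m/\eta^2\rceil$. Then with probability at least $1/2$ one of the channels $W_0,W_m,\dots,W_{(M-1)m}$ is quiet. Let $n_0=Mm=O(Q\ell^{24})$.

For every $W$ there is a stopping time $\nu\le n_0$ such that
$$
\Pr\big(d(W_\nu)\le d(W)/4\big)\ge2^{-j-1}.
$$
Indeed, if $d(W)\le\delta$, take $\nu=4$ and use Lemma~\ref{lem:local}. Otherwise, stop $j$ steps after the first quiet channel in the above list, or at time $n_0$ if there is none, and use Lemma~\ref{lem:quiet}.

Suppose that $d(W)>0$ and put $t=d(W_\nu)/d(W)$. By Lemma~\ref{lem:super}, $Et\le1$. The identity $2\sqrt t=1+t-(1-\sqrt t)^2$ then gives $E\sqrt t\le1-2^{-j-4}$. Since $\sqrt{d(W_n)}$ is a supermartingale,
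$$
E\sqrt{d(W_{n_0})}\le(1-2^{-j-4})\sqrt{d(W)}
$$
for every $W$. Iterating and using $d\le\sqrt{\ell d}$, we find that $\mu(*)=O(2^jn_0)=O(Q\ell^{29})$. This proves Part (a).\hfill$\blacksquare$

\subsection{Gap to capacity and error probability of decoding}\label{sect:error}
The scaling exponent controls the rate of the codes of Sect.~\ref{sect:code}. The first part of the next theorem is obtained by the usual two-stage argument \cite{ari09a,gur13}.

\begin{theorem}\label{thm:code}{\sl
Let $*$ be a quasigroup.

(a) Let $0<\beta<1/2$ and $\mu>\max(1,\mu(*))$. For all $N=2^n\ge N_0(*,\beta,\mu)$ and every DMC $W$ there is a polar code with $R\ge I(W)-N^{-c_\beta/\mu}$ and $P_e\le2^{-N^\beta}$. Here $c_\beta>0$ depends only on $\beta$.

(b) Every code of Sect.~\ref{sect:code} for which the right side of \eqref{eq:union} is at most $1$ satisfies $I(W)-R\ge E\,d(W_n)-2q/N$.}
\end{theorem}
\begin{pf}
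(a) For stable $\cH$, \eqref{eq:plus} gives $\alpha_\cH(V^+)\le\alpha_\cH(V)^2$. Further,
$$
Z_{V^-}(u,u')\le\frac1q\sum_{v,v'}Z_V(u*v,u'*v')Z_V(v,v').
$$
If $(u,u')\notin\sigma\cH$, then each term contains a pair outside $\cH$. So $\alpha_{\sigma\cH}(V^-)\le q\alpha_\cH(V)$.

Put $\gamma=1/2-\beta$, $n_1=\lceil\gamma n\rceil$ and $t=N^{-\gamma/(2\mu)}$, so that $E\,d(W_{n_1})=O(t^2)$. From time $n_1$ on, follow a partition that attains $d(W_{n_1})$. Call a path good if $a_i+b_i\le t$ for $n_1\le i\le n$ and at least $\beta n$ of its last $n-n_1$ signs are pluses. The first condition fails with probability $O(t)$ by the maximal inequality. Since $\beta<(1-\gamma)/2$, the second fails with probability at most $N^{-c'_\beta}$ for large $n$.

On a good path $\alpha_i\le\sqrt{qt}$ by Lemma~\ref{lem:dA} and \eqref{eq:AZ}, so $\log(1/\alpha_i)=\Omega(n)$ for $n_1\le i\le n$. Here the implied constants depend on $q,\beta,\mu$. A plus step at least doubles $\log(1/\alpha_i)$, and a minus step multiplies it by at least $1-O(1/n)$. Hence $\log(1/\alpha_n)=\Omega(nN^\beta)$.

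Use the followed partition on good paths, and freeze the whole symbol on the other paths. Then \eqref{eq:union} gives $P_e\le2^{-N^\beta}$ for large $n$. By \eqref{eq:I}, $R\ge I(W)-O(t+N^{-c'_\beta})$.

(b) By \eqref{eq:I}, $I(W)-R$ is the average over $i$ of $(d_{\cH_i}-2a_{\cH_i})(W_N^{(i)})$. By Lemma~\ref{lem:dA}, $a_{\cH_i}\le q^2\alpha_{\cH_i}$, and the sum of the $\alpha_{\cH_i}$ is at most $1/q$.
\end{pf}

\section{Slowly polarizing loops}\label{sect:slow}
Here we prove Part (b) of Theorem~\ref{thm:loop}. As before, $q$ is large and $\delta=\ell^{-2}$. We start from a loop with a nontrivial congruence and destroy the congruence by a small change of the table. The process then needs a long time to leave the former extremal configuration.

Let $(\cX,*)$ and $(\tilde\cX,\cdot)$ be loops with $\tilde\cX\subset\cX$. Call a pair $(u,v)\in\cX^2$ {\em exceptional} unless $u,v\in\tilde\cX$ and $u*v=u\cdot v$. Let $\cH_0$ be a congruence of $(\tilde\cX,\cdot)$. For a channel $V$ on $\cX$, let $\tilde V$ be its restriction to $\tilde\cX$, and put $\tilde d(V)=d_{\cH_0}(\tilde V)$. Let $W$ be any deterministic channel on $\cX$ that outputs $\pi_{\cH_0}x$ for $x\in\tilde\cX$.

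\begin{lemma}\label{lem:trap}
Suppose that the proportion of exceptional pairs is at most $\eps$, where $q^{-2}\le\eps=O(1/q)$. Then there is an integer $n_0\ge c/(\eps\ell^3)$ such that the process defined by $*$ satisfies
$$
\Pr\big(\tilde d(W_{in_0})\le\delta\big)\ge32^{-i},\qquad i=0,1,\dots
$$
\end{lemma}
\begin{pf}
Let $w$ be a word of length at most $4$. We compare $V^w$, formed with $*$, and $\tilde V^w$, formed with $\cdot$. Each uses at most $16$ independent uniform channel inputs, from which the virtual inputs are computed by at most $32$ inversions of the kernel. A uniform symbol of $\cX$ lies outside $\tilde\cX$ with probability at most $\eps$, so the channel inputs and outputs can be coupled to agree except with probability $16\eps$. In the second experiment each inversion produces a uniform pair of $\tilde\cX^2$, which is exceptional with probability at most $\eps$. If the channel inputs and outputs agree and no pair is exceptional, the two experiments coincide. Finally, restricting the input of $V^w$ to $\tilde\cX$ changes the joint law by at most $\eps$.

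By \eqref{eq:I}, $d_{\cH_0}$ equals $2a_{\cH_0}+I$ up to an additive constant. So \eqref{eq:cont} gives
$$
\big|\tilde d(V^w)-d_{\cH_0}(\tilde V^w)\big|\le\xi:=3\varphi(50\eps)=O(\eps\ell).
$$
Now apply Lemmas~\ref{lem:super} and~\ref{lem:local} to the loop $(\tilde\cX,\cdot)$. The first shows that one random step increases the expectation of $\tilde d$ by at most $\xi$. The second shows that $\tilde d(V)\le\delta$ implies $\tilde d(V^{++--})\le\delta/8+\xi\le\delta/4$.

Let $n_0=4+\lfloor\delta/(4\xi)\rfloor$, and start from any channel with $\tilde d\le\delta$. With probability $1/16$ the first four signs are $++--$. Given this, the expectation of $\tilde d$ at time $n_0$ is at most $\delta/2$, so $\tilde d\le\delta$ at that time with probability at least $1/2$. Since $\tilde d(W)=0$, the lemma follows by induction.
\end{pf}

We will give examples with $\eps=O(1/Q)$ in which
\begin{equation}\label{eq:far}
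\tilde d(V)\le\delta\quad\Longrightarrow\quad d(V)\ge1/2 .
\end{equation}
This suffices. Indeed, $E\,d(W_n)$ is nonincreasing, so Lemma~\ref{lem:trap} then gives
$$
E\,d(W_n)\ge\tfrac12\,32^{-\lceil n/n_0\rceil}\ge2^{-6}N^{-5/n_0},\qquad n_0\ge cQ/\ell^3 .
$$

{\em The case $q=2^r$.} Let $\tilde\cX=\cX=\mathbb Z_q$ with addition, and let $\cH_0$ consist of the cosets of $B_0=\{0,q/2\}$. In the four columns $1+iq/4$, $0\le i\le3$, the rows $1$ and $1+q/4$ contain the same set of symbols. Exchange the entries of these two rows in these four columns. The result is a loop $*$ with eight exceptional pairs. The partition $\cH_0$ is not a congruence of it, since $1*1=2+q/4$ and $(1+q/2)*1=2+q/2$.

{\em General composite $q$.} Write $q=ps$ with $p\ge4$ and $s\ge2$. The identity permutation and the permutation $(0\,1)(2\,3\cdots p-1)$ form a $2\times p$ Latin rectangle. Every Latin rectangle extends to a Latin square \cite{hal45}, so there is a Latin square of order $p$ with a $2\times2$ subsquare. Choose a row and a column that miss the subsquare. Label the rows by their entries in the chosen column, and the columns by their entries in the chosen row. We obtain a loop $K$ with a subsquare in rows $x,x'\ne0$ and columns $y,y'\ne0$.

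Let $\tilde\cX=\cX=K\times\mathbb Z_s$ with the product operation. Let $\cH_0$ be the partition by the first coordinate, and let $B_0=\{0\}\times\mathbb Z_s$. Exchange the two symbols of the subsquare in rows $(x,0),(x',0)$ and columns $(y,0),(y',0)$. The result is a loop $*$ with four exceptional pairs. Again $\cH_0$ is not a congruence, since $(x,0)*(y,0)$ and $(x,1)*(y,0)$ lie in different blocks.

Let us verify \eqref{eq:far} in these two cases. The columns indexed by $B_0$ were not changed. Hence $B_0$ is a subloop for $*$, and the block of $u$ in $\cH_0$ is $u*B_0$. Let $\cH$ be a congruence of $*$, and let $B$ be its block containing the identity. Then $B$ is a subloop, and the block of $u$ in $\cH$ is $u*B$. Since $\cH\ne\cH_0$, the subloop $B\cap B_0$ is proper in $B$ or in $B_0$. A proper subloop has at most half of the elements, because it is disjoint from its translate by an outside element. Therefore
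$$
1\le\log\frac{|B|}{|B\cap B_0|}+\log\frac{|B_0|}{|B\cap B_0|}=H(\pi_{\cH_0}X|\pi_\cH X)+H(\pi_\cH X|\pi_{\cH_0}X).
$$
For any channel $V$ with output $Y$,
$$
H(\pi_{\cH_0}X|\pi_\cH X)\le H(\pi_{\cH_0}X|Y)+I(X;Y|\pi_\cH X)=a_{\cH_0}(V)+b_\cH(V),
$$
and the same holds with the two partitions exchanged. Thus $\tilde d(V)+d_\cH(V)\ge1$, which gives \eqref{eq:far}.

{\em Prime $q$.} Choose $t\in\{2,4\}$ so that $q-t\equiv3\pmod6$. Let $\tilde\cX=\mathbb Z_{q-t}$ with addition, and let $\cH_0$ be the partition by residues modulo $3$. We add symbols $\infty_1,\dots,\infty_t$ by the classical prolongation construction \cite{den74}. Since $q-t$ is odd, for each $i$ the cells $(x,x+i)$ contain every symbol exactly once. For $1\le i,i'\le t$ and $x\in\tilde\cX$ put
$$
x*(x+i)=\infty_i,\qquad x*\infty_i=\infty_i*(x+i)=2x+i,\qquad\infty_i*\infty_{i'}=\infty_{i+i'},
$$
with subscripts taken modulo $t$, and keep the other sums. This is a Latin square. For each $i$, exchange column $i$ with column $\infty_i$ and row $-i$ with row $\infty_i$. Then $0$ becomes an identity, and the resulting loop has $O(q)$ exceptional pairs.

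A loop of prime order has only the trivial congruences, so $d(V)=\min(I(V),\ell-I(V))$. If $\tilde d(V)\le\delta$, then $I(V)=\log3+o(1)$ by \eqref{eq:I} and \eqref{eq:cont}. This gives \eqref{eq:far} and completes the proof of Theorem~\ref{thm:loop}.\hfill$\blacksquare$

\section{Conclusion}
The largest scaling exponent of a polarizing operation on $q$ symbols is $q^{\Theta(1)}$. Among loops it is $q^{2+o(1)}$ for composite $q$ and $q^{1+o(1)}$ for prime $q$. These are worst-case statements, and a particular operation, such as a group, may polarize much faster. We have not optimized the constant $C$ or the powers of $\log q$. The exact power of $q$ remains open for general polarizing operations, and also for quasigroups of composite order without an identity. In the upper bound the identity is used only in the last step of Lemma~\ref{lem:quiet}.

\section*{Appendix}

{\em The proof of \eqref{eq:cont}:} Couple the two pairs so that the indicator $B$ of $(X,Y)\ne(X',Y')$ has mean at most $t$. Then
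$$
H(X|Y)\le h(t)+H(X|Y,B)\le h(t)+t\ell+H(X'|Y',B)\le\varphi(t)+H(X'|Y'),
$$
and the roles of the pairs can be exchanged.

\vspace*{.05in}
{\em The proof of Lemma \ref{lem:dA}:} We use \eqref{eq:F}. Let $x,x'$ lie in different blocks $B,B'$. The function $F$ increases in each argument, so $F(P(x),P(x'))\le F(P(B),P(B'))$. The latter is at most the entropy of the block under $P$. This gives the lower bound on $a_\cH$.

Let $x_0$ be the most likely symbol under $P$. The block of $X$ is determined by the indicators of the events $X=x$, with $x$ outside the block of $x_0$. So its entropy is at most the sum of $h(P(x))$ over these $x$. Since $P(x_0)\ge1/q$ and $P(x)\le P(x)/(P(x)+P(x_0))\le1/2$, we have $h(P(x))\le qF(P(x_0),P(x))$. Taking expectations, $a_\cH$ is at most twice the sum of $A_V$ over the unordered pairs outside $\cH$. This gives the upper bound on $a_\cH$.

Write $V_x=V(\cdot|x)$, and let $V_B$ be the average of $V_x$ over a block $B$. Then $b_\cH=\frac1q\sum_B\sum_{x\in B}\mathrm{KL}(V_x\|V_B)$. For distinct $x,x'\in B$,
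$$
1-A_V(x,x')\le\tfrac12\big(\mathrm{KL}(V_x\|V_B)+\mathrm{KL}(V_{x'}\|V_B)\big)\le\tfrac q2\,b_\cH .
$$
In the other direction, $V_B\ge(V_x+V_{x'})/q$ for such $x,x'$. By convexity and \eqref{eq:AZ},
$$
(\ln2)\,\mathrm{KL}(V_x\|V_B)\le\sum_y\frac{(V_x-V_B)^2}{V_B}\le q\max_{x'\in B}\sum_y\frac{(V_x-V_{x'})^2}{V_x+V_{x'}}\le4q\max_{x'\in B}D_V(x,x')\le4q\max_{e\in\cH}(1-A_V(e)).
$$

\vspace*{.05in}
{\em The proof of \eqref{eq:bin}:} Let $Z_1,Z_2$ be the Bhattacharyya parameters of the two channels. Since $p=o(h(p))$ as $p\to0$, we have $2\sqrt{p(1-p)}\le0.1\sqrt{h(p)}+Ch(p)$ on $[0,1]$. Averaging over the posterior gives $Z_i\le0.1\sqrt{A_i}+CA_i$. So there is $c_0>0$ such that $A_2\le c_0$ and $A_1\le13A_2$ imply $Z_i\le0.2\sqrt{A_i}$ for $i=1,2$. In this case \eqref{eq:AZ} gives $H(B|Y_1,Y_2)\le Z_1Z_2\le A_2/2$, and so $I(B;Y_1|Y_2)\ge A_2/2$.

Now let $A_2>c_0$. The mutual information of the first channel is a nonnegative concave function of the input probability $p$, so it is at least $2\min(p,1-p)(1-A_1)$. Take for $p$ the posterior given $Y_2$. By concavity of $h$, $E\min(p,1-p)\ge h^{-1}(c_0)$. Hence $I(B;Y_1|Y_2)\ge2h^{-1}(c_0)(1-A_1)$, and \eqref{eq:bin} follows.

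\end{document}
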